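\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\DR}{\textsf{Divide-and-Rank}}
\newcommand{\CS}{\textsf{Contract-and-Sort}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\title{Simple Proofs for Strategyproof Conference Peer Review}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the reviewers of a conference are also its authors, a review process should keep them from moving their own papers and still respect what they agree on. Xu, Zhao, Shi, Zhang and Shah proved that their \DR{} algorithm does both: it is strategyproof and group unanimous. We first prove this theorem directly, for the unmodified algorithm and without lemmas. We then show that its graph machinery can be dropped. It suffices to sort the papers by one number, and group unanimity follows by intersecting two sets. Finally, we prove their impossibility theorem for complete rankings by looking at the winner of a single cyclic profile. This removes the induction used in earlier proofs and needs weaker hypotheses.
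\end{abstract}

\section{Introduction}

Conferences recruit reviewers from among their authors, so a reviewer may profit from judging a rival paper harshly. Experiments confirm that competition changes how people review \citep{balietti}. \citet{xu} modeled this problem in the language of social choice. The organizers assign a few papers to each reviewer, collect a ranking of those papers, and merge the rankings into one. The process is \emph{strategyproof} if nobody can move a paper with which she has a conflict. It is \emph{group unanimous} if it respects every division of the papers into better and worse that no reviewer contradicts.

The main theorem of \citet[Theorem~4.1]{xu} says that their \DR{} algorithm has both properties whenever the conflicts split into two suitably balanced groups. Their proof goes through a lemma on the cuts of a contracted graph, and then transfers its conclusion from each group to the whole conference. We instead follow one reviewer's list from a better paper to a worse one, and observe that there is no way back. This proves the theorem for every choice that the algorithm leaves open.

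That argument still mentions strongly connected components, because the algorithm is defined through them. We next show that they are unnecessary. Give each paper the size of the smallest agreed-upon top set that contains it, and sort by this number. Group unanimity is then a single inequality, proved without paths, components or topological orders. A weighted form of this rule includes the original algorithm.

We also simplify the negative result with the longest proof in that paper \citep[Theorem~6.5]{xu}. It says that when everyone reviews everything, even a weak form of strategyproofness is incompatible with respecting unanimous pairwise comparisons. Earlier proofs track positions along a chain of profiles. Ours needs only to know which paper comes first in one profile.

\section{Related Work}

Mechanisms in which an agent cannot affect her own outcome were studied by \citet{declippel} for dividing a resource, and by \citet{alon} and \citet{holzman} for selecting winners. The last two papers introduced the method of splitting the agents into groups that judge each other. \citet{kahng} applied it to rankings, \citet{xu} to general conflict graphs, and \citet{dhull} measured its cost in reviewer expertise. See \citet{olckers} for a survey. Our argument for strategyproofness is the standard one from this literature.

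The closest work is that of \citet{xu}. The model, the algorithm, and the statements of Theorems~\ref{thm:main} and~\ref{thm:neg} are theirs. Their Section~7.2 contains the only earlier proof of Theorem~\ref{thm:main} that we know. Our direct proof shares with it the observation that no edge enters a unanimous set. The sorting rule of Section~\ref{sec:count} adapts the textbook way of extending a finite partial order, which is to count the predecessors of each element.

For the negative result, \citet[Section~7.7]{xu} introduce an influence graph and run an induction along a sequence of profiles. \citet[Theorem~4]{cembrano} prove the case in which reviewers and papers correspond one to one, also by induction along a sequence of profiles. \citet{ng} found a related conflict between unanimity and discarding self-evaluations. The profile that we use is the classical cycle of \citet{condorcet}, and \citet[Theorem~6.2]{xu} use such cycles for a different result that does not involve strategyproofness. We are not aware of an earlier proof of Theorem~\ref{thm:neg} by this route.

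\section{Problem setting}

There is a finite nonempty set $\cR$ of reviewers and a set $\cP$ of $n$ papers. A bipartite \emph{conflict graph} $\cC$ joins each reviewer to the papers in which she has an interest. An \emph{assignment} gives each reviewer a set of papers. The load requirements are at most $\mu$ papers per reviewer and at least $\lambda$ reviewers per paper, for positive integers $\mu$ and $\lambda$.

A \emph{profile} consists of one strict ranking per reviewer, of the papers assigned to her. A \emph{review process} is an assignment together with a function $f$ that maps each profile to a strict ranking of $\cP$.

\subsection{Strategyproofness}

Say that a reviewer \emph{cannot move} a paper if $f$ gives it the same position in any two profiles that differ only in her ranking.

\begin{definition}[Strategyproofness]
A process is \emph{strategyproof} if no reviewer can move a paper adjacent to her in $\cC$. It is \emph{weakly strategyproof} if for each reviewer there is some paper that she cannot move.
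\end{definition}

\subsection{Efficiency (unanimity)}

Given a profile, call $S\subseteq\cP$ \emph{unanimous} if no reviewer ranks a paper outside $S$ above a paper in $S$. Equivalently, any paper that some reviewer ranks above a member of $S$ is itself in $S$. The second form shows that an intersection of unanimous sets is unanimous.

\begin{definition}[Group unanimity]
A process is \emph{group unanimous} if, for every profile and every unanimous set $S$, it places $x$ above $y$ whenever $x\in S$ and $y\notin S$ have a common reviewer.
\end{definition}

\begin{definition}[Pairwise unanimity]
A process is \emph{pairwise unanimous} if it places $x$ above $y$ whenever these papers have a common reviewer and all their common reviewers rank $x$ above $y$.
\end{definition}

\section{Positive Theoretical Results and Algorithm}

We recall the algorithm, state the main theorem, and then give the sorting rule. The proofs are in Section~\ref{sec:proofs}.

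\subsection{The \DR{} Algorithm}

Call a partition of the vertices of $\cC$ into $(\cR_1,\cP_1)$ and $(\cR_2,\cP_2)$ \emph{admissible} if no edge of $\cC$ joins the two groups and
\begin{equation}\label{eq:ratio}
\max\left\{\frac{|\cP_1|}{|\cR_2|},\frac{|\cP_2|}{|\cR_1|}\right\}\le\frac{\mu}{\lambda}.
\end{equation}
\DR{} takes an arbitrary assignment algorithm $\mathfrak A$ and an arbitrary aggregation algorithm $\mathfrak B$, and proceeds as follows.

\begin{enumerate}
\item Find an admissible partition, labeled so that $|\cP_1|\ge|\cP_2|$.
\item Use $\mathfrak A$ to assign $\cP_1$ to the reviewers $\cR_2$, and $\cP_2$ to the reviewers $\cR_1$.
\item (\CS.) For $t=1,2$, order $\cP_t$ using only the submitted rankings of papers in $\cP_t$. To do so, form a directed graph $G_t$ on $\cP_t$ with an edge from each paper on a reviewer's list to the next paper down that list. List the strongly connected components of $G_t$ in any topological order, so that no edge leads to an earlier component. Order each component by $\mathfrak B$.
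\item Place $\cP_1$, in this order, in the positions $\lfloor jn/|\cP_1|\rfloor$ for $j=1,\dots,|\cP_1|$. These are distinct because $n/|\cP_1|\ge1$. Place $\cP_2$, in its order, in the remaining positions.
\end{enumerate}

\begin{theorem}[\citealp{xu}]\label{thm:main}
If $\cC$ has an admissible partition, then \DR{} is strategyproof and group unanimous.
\end{theorem}

\paragraph{Remark.} As in \citet{xu}, meeting the loads is the task of $\mathfrak A$. Our proof applies to whatever assignment Step~2 returns. Appendix~\ref{app} recalls how Step~1 is carried out and determines exactly when the loads can be met.

\subsection{Sorting Without Contracting}\label{sec:count}

For $p\in\cP_t$, define
\[
u(p)=\min\{\,|T| : p\in T\subseteq\cP_t,\ T\text{ unanimous}\,\}.
\]
No reviewer sees papers from both groups. Hence $\cP_t$ is unanimous, so the minimum exists, and $u(p)$ depends only on the rankings of papers in $\cP_t$. To compute it in polynomial time, start from $\{p\}$ and keep adding any paper that some reviewer ranks above one already present.

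\begin{proposition}\label{prop:count}
Theorem~\ref{thm:main} remains true if Step~3 simply sorts each $\cP_t$ by increasing $u$, breaking ties by $\mathfrak B$.
\end{proposition}

\section{Negative Theoretical Results}

The second theorem concerns the classical setting of social choice, in which all rankings are complete.

\begin{theorem}[\citealp{xu}]\label{thm:neg}
Let $n\ge2$, and let every reviewer be assigned every paper. Then no $f$ is both weakly strategyproof and pairwise unanimous.
\end{theorem}

\paragraph{Remark.} Our proof looks only at first place. It therefore also rules out any rule for choosing a \emph{single winner} such that (i) each reviewer has a paper for which she cannot affect whether it wins, and (ii) a paper never wins when one other paper is ranked above it by everyone. The rule may even be randomized, with ``whether it wins'' replaced by its probability of winning.

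\section{Proofs}\label{sec:proofs}

The three proofs are independent of each other.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Strategyproofness.} A reviewer in conflict with a paper of $\cP_t$ belongs to $\cR_t$, so she ranks no paper of $\cP_t$. Her report therefore affects neither the order of $\cP_t$ nor the positions reserved for it.

\medskip\noindent
\emph{Group unanimity.} Let $S$ be unanimous, and let $x\in S$ and $y\notin S$ have a common reviewer. Both papers lie in one $\cP_t$, and she ranks $x$ above $y$, so her list gives a path from $x$ to $y$ in $G_t$. No path leads back, because no edge enters $S$ from outside. Hence $x$ and $y$ lie in different components, and the path from $x$ to $y$ forces that of $x$ to be listed first. Step~4 keeps $x$ above $y$. \qed

\subsection{Proof of Proposition~\ref{prop:count}}

A reviewer in conflict with a paper of $\cP_t$ again contributes nothing to the order of $\cP_t$, so the process is strategyproof.

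Let $S$ be unanimous, and let $x\in S$ and $y\notin S$ have a common reviewer, so that both lie in one $\cP_t$. Take a smallest unanimous $T\subseteq\cP_t$ containing $y$. The reviewer ranks $x$ above $y$, so $x\in T$. The unanimous set $T\cap S$ thus contains $x$ and omits $y$, and
\[
u(x)\le|T\cap S|<|T|=u(y).
\]
Sorting puts $x$ above $y$, and Step~4 keeps it there. \qed

\paragraph{Remark.} The proof is unchanged if size is replaced by total weight, for any positive weights computed from the rankings of papers in $\cP_t$. This version includes every run of \CS, so it too yields Theorem~\ref{thm:main}. Indeed, give weight $2^j$ to the paper that the run puts in position $j$. The lightest unanimous set containing $p$ consists of $p$ and the papers with a path to $p$, so $u$ is constant on each component. If the component of $x$ precedes that of $y$, then this set for $x$ contains only papers placed before $y$, which together weigh less than $y$. The tie classes of $u$ are therefore the components, in the chosen order.

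\subsection{Proof of Theorem~\ref{thm:neg}}

Suppose that $f$ has both properties, and number the papers modulo $n$. For each reviewer $r$, fix a paper $e_r$ that she cannot move, and let her submit
\[
e_r\succ e_r+1\succ\dots\succ e_r+n-1.
\]
Let $k$ be the paper that $f$ places first. Every reviewer with $e_r\ne k$ ranks $k-1$ above $k$. Let the reviewers with $e_r=k$, one at a time, drop $k$ to the bottom of their lists. None of them can move $k$, so it is still first. But now everyone ranks $k-1$ above $k$, which contradicts pairwise unanimity. \qed

\medskip\noindent
For a randomized rule, take for $k$ any paper that wins with positive probability.

\section{Discussion}

The original proof of Theorem~\ref{thm:main} was already elementary, so the direct proof gains only by what it leaves out: the separate lemma, the contracted graph, the analysis of its cuts, and the transfer from restricted profiles to the full one. It also treats all pairs with a common reviewer at once. The original argument ends with the edges across a cut, that is, with papers adjacent on some list, and leaves the other pairs to the reader. Proposition~\ref{prop:count} changes the method. It shows that group unanimity is attainable because unanimous sets are closed under intersection. The proof of Theorem~\ref{thm:neg} shows that the obstruction to pairwise unanimity is already present in the choice of a best paper.

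We do not settle the conjecture of \citet{xu} that group unanimity and weak strategyproofness are incompatible when the assignment graph is connected. Our cyclic argument produces one unanimous comparison, which need not come from a unanimous set.

\appendix
\section{More Details on the Assignment}\label{app}

\subsection{Finding the Partition}

A partition has no crossing edge exactly when each group is a union of connected components of $\cC$. Condition~\eqref{eq:ratio} depends only on the pair $(|\cR_1|,|\cP_1|)$. The dynamic program of \citet{xu} lists all attainable pairs by starting from $(0,0)$ and either adding or skipping each component in turn. It therefore finds an admissible partition whenever one exists.

\subsection{Meeting the Loads}

One can assign $a\ge1$ papers to $b$ reviewers within the loads if and only if $a\lambda\le b\mu$ and $\lambda\le b$. Both conditions are clearly necessary. For sufficiency, write each paper $\lambda$ times in a row and deal the resulting list to the reviewers cyclically. Each paper goes to $\lambda$ distinct reviewers, and each reviewer receives at most $\lceil a\lambda/b\rceil\le\mu$ papers.

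The first condition, applied to both groups, is \eqref{eq:ratio}. The second is left implicit by \citet{xu} and does not follow from the first: take two reviewers, each the sole author of one paper, and $\lambda=\mu=2$. It is needed only for the existence of an algorithm $\mathfrak A$ that meets the loads, and is not used in Section~\ref{sec:proofs}.

\end{document}
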